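\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}
\newtheorem{aspt}[thm]{Assumption}
\newtheorem{rem}[thm]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\poly}{\mathrm{poly}}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}

\title{Generalization from Gradient Variance Alone}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dimension independent generalization bounds for convex risks assume that the stochastic gradient has bounded variance, and also that the risk has bounded slope or curvature. Without the second assumption, any method that takes one gradient per sample needs a sample size linear in the dimension $p$. We show that, statistically, the second assumption is almost unnecessary. Suppose the population risk is convex, the gradient variance is at most $r^2$, and a minimizer has norm at most $R$. Then $N\gtrsim\log p$ samples give generalization error $O(rR\log p/\sqrt N)$ with probability $3/4$. The individual losses may be non-convex, and no Lipschitz or smoothness constant appears, even inside a logarithm. The dimension cannot be removed entirely: for each fixed $N$ the optimal error is $rR\,p^{1/(2N)+o(1)}$, and order $\log p/\log\log p$ samples are necessary. When the individual losses are convex, we show that the optimal sample size for error $\epsilon$ is $\Theta(r^2R^2/\epsilon^2+\log\log p)$. Under a bound on the Hessian, $p$ in this formula becomes an explicit effective dimension, whose boundedness is necessary and sufficient for dimension independent generalization.
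\end{abstract}

\section{Introduction}

Overparameterized models often generalize from far fewer samples than they have parameters. Which features of a learning problem make this possible? For convex risks, the classical answer is a bound on the gradient of the loss \citep{NY83,SSSS09}. \citet{CLT20} pointed out that this asks too much, since the population gradient is unbounded already in linear regression. They proved dimension independent bounds for stochastic gradient descent (SGD) that control only the \emph{variance} of the gradient, and they organized their conditions around a notion of low effective dimension.

Their bounds still involve a second quantity, the norm of a matrix $A$ that dominates the Hessian of the risk. A constant of this kind limits the stepsize of a gradient method, but it has no obvious statistical meaning. If the variance is zero, one sample reveals the risk up to an additive constant, however steep the risk is. It is therefore natural to ask whether the variance alone controls generalization.

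To state the question, consider the population risk and the generalization error
\begin{equation}\label{eq:risk}
F(w)=\E_\zeta f(w,\zeta),\qquad G(w)=F(w)-F(w^*),\qquad w^*\in\argmin_{w\in\reals^p}F(w).
\end{equation}
Suppose that $F$ is convex, $\|w^*\|\le R$, and $\E\|\nabla f(w,\zeta)-\nabla F(w)\|^2\le r^2$ for every $w$. How many i.i.d.\ samples are needed to find $\hat w$ with $G(\hat w)\le\epsilon$? Already for $p=1$ one needs order
\[
S:=r^2R^2/\epsilon^2 .
\]
Accelerated SGD uses $O(S+\sqrt{\|A\|R^2/\epsilon})$ samples \citep{Lan12}, which gives nothing when the curvature is unrestricted. The best bound we know of without polynomial dependence on slope or curvature is $\widetilde O(pS+p)$, obtained by a stochastic cutting plane method \citep{MOSZ25}. It gives nothing when $p>N$.

\subsection{Main results and paper organization}

We show that the variance alone suffices, at a price that is poly-logarithmic in $p$, and that some such price must be paid. For $\epsilon\le rR$, the sample sizes are as follows, up to universal constants.
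\begin{center}
\begin{tabular}{lll}
\hline
 & necessary & sufficient\\
\hline
one gradient per sample (earlier work) & $S+p$ & $\widetilde O(Sp)$\\
any learner, general losses & $S+\log p/\log\log p$ & $S\log^2p$\\
any learner, convex losses & $S+\log\log p$ & $S+\log\log p$\\
\hline
\end{tabular}
\end{center}

Section \ref{sec:general} contains the main result, Theorem \ref{thm:general}, which allows non-convex losses. The estimator maintains a distribution on parameters. Each batch of data divides by a constant factor the amount of information that this distribution lacks about a good parameter. The initial deficit is of order $p$, so order $\log p$ batches suffice.

Section \ref{sec:convex} treats convex losses. There the dependence drops to $\log\log d$, where $d\le p$ is an effective dimension determined by the spectrum of $A$ (Theorem \ref{thm:convex}).

Section \ref{sec:lower} gives lower bounds for all learners, with no limit on computation. For general losses, they match the exponent of $p$ in the upper bound at every fixed sample size. For convex losses, they match the sample size up to constants for every Hessian spectrum. All proofs are in the appendices.

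\subsection{Related works}

The closest results differ from ours in the following respects.
\begin{enumerate}[1)]
\item Samples and oracle calls. SGD, its accelerated versions and the method of \citet{MOSZ25} evaluate each sample once. Such methods need order $p$ evaluations even on noiseless quadratics \citep{NY83,BHSW20}. \citet{MOSZ25} ask whether $\widetilde O(S+p)$ evaluations suffice under bounded variance. We count samples and allow them to be reused, so we do not address their question. Our results show that the term $p$ in it is not a statistical cost.

\item Reuse of samples. Unregularized empirical risk minimization needs a sample size linear in $p$, even for convex Lipschitz losses \citep{Fel16,BL26}. The stability analysis of its regularized version needs convex losses and a Lipschitz or smoothness constant \citep{SSSS09}. \citet{FSSSSW19} separated sample complexity from oracle complexity, and found points with small gradient with only logarithmic dependence on smoothness. They too use convexity of the individual losses. Theorem \ref{thm:general}, like the bounds of \citet{CLT20}, places its convexity assumption on the population risk only.

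\item Techniques. One stage of our main estimator is continuous-time stochastic mirror descent \citep{RB12}, written as the mean of exponential weights \citep{HEK18}, with the scaling of stochastic localization \citep{Eld13}. Comparing two diffusions by Girsanov's theorem is standard for Langevin algorithms \citep{Dal17,RRT17}. Learning a prior from earlier batches is familiar in PAC-Bayes theory \citep{APS06,WZCS24}. Our contribution is the geometric contraction obtained by using the \emph{law of the output} of one run as the prior of the next. For convex losses we use recursive regularization and localization \citep{AZ18,FSSSSW19,FKT20}, with a doubly exponential schedule and a final Gibbs step. The lower bounds use random rotations and a staggered maximum, as oracle lower bounds do \citep{NY83,Nem94}. Since our learner sees each loss in full, we must also build exact symmetries into the losses.
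\end{enumerate}

\section{A Generalization Bound under Bounded Variance}\label{sec:general}

\subsection{Preliminaries}

\begin{aspt}\label{aspt:main}
Each loss $f(\cdot,\zeta)$ is continuously differentiable on $\reals^p$. The risk $F$ is convex and differentiable, and has a minimizer $w^*$. For some $r>0$ and all $w$,
\[
\E\nabla f(w,\zeta)=\nabla F(w),\qquad \E\|\nabla f(w,\zeta)-\nabla F(w)\|^2\le r^2 .
\]
\end{aspt}

A \emph{learner} is a measurable, possibly randomized, rule that receives the functions $f(\cdot,\zeta_1),\dots,f(\cdot,\zeta_N)$ and returns $\hat w\in\reals^p$. It may depend on $r$, $R$ and the target error. We write $\KL$ for relative entropy. The letters $c$ and $C$ in the statements of results denote positive universal constants.

The variance bound holds at each fixed $w$, and says nothing about a point chosen after the sample has been seen. Without a Lipschitz constant there is also no finite net over which to take a union bound. Online methods avoid this difficulty by discarding each sample after one use.

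\subsection{Generalization bound with general losses}

Let $\calD=\{w:\|w\|\le2R\}$ and fix $\lambda>0$. For a probability measure $\mu$ on $\calD$, put
\begin{equation}\label{eq:psi}
\psi(t,\theta)=\log\int e^{\langle\theta,w\rangle-\lambda t\|w\|^2/2}\,\mu(dw),\qquad m(t,\theta)=\nabla_\theta\psi(t,\theta).
\end{equation}
Thus $m(t,\theta)\in\calD$ is the mean of an exponential tilt of $\mu$. Given a continuous vector field $g$ on $\calD$ and a standard Brownian motion $W$, consider
\begin{equation}\label{eq:sde}
d\theta_t=-g(x_t)\,dt+\sqrt\lambda\,dW_t,\qquad x_t=m(t,\theta_t),\qquad\theta_0=0 .
\end{equation}
The drift is bounded. By Girsanov's theorem, \eqref{eq:sde} has a weak solution whose law is unique and has an explicit density with respect to the law of $\sqrt\lambda W$ \citep[Section 5.3]{KS91}. Let $\calU_T(\mu,g)$ be the law of $x_\tau$, where $\tau$ is independent and uniform on $[0,T]$. This is again a probability measure on $\calD$.

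The estimator has two parameters, a number of batches $K\in\{1,\dots,N\}$ and a level $\alpha\in(0,1)$. Form $K$ disjoint batches of size $n=\lfloor N/K\rfloor$, and let $g_k$ be the average gradient field of batch $k$. Set
\begin{equation}\label{eq:param}
v=\frac{r^2}{n},\qquad q=\Big(\frac p{\alpha^2}\Big)^{1/K},\qquad\lambda=\frac1R\sqrt{\frac{Kqv}2},\qquad T_k=\frac{2\lambda p}{v\,q^{k}} .
\end{equation}
Starting from the uniform distribution $\mu_0$ on $\calD$, define
\begin{equation}\label{eq:estimator}
\mu_k=\calU_{T_k}(\mu_{k-1},g_k),\quad k=1,\dots,K,\qquad\text{and draw }\hat w\sim\mu_K .
\end{equation}

\begin{thm}\label{thm:general}
Under Assumption \ref{aspt:main}, for every $u$ with $\|u\|\le R$ and every $\epsilon>0$, the estimator \eqref{eq:estimator} satisfies
\begin{equation}\label{eq:main}
\Prob\big(G(\hat w)>\epsilon\big)\le\alpha+\frac1\epsilon\left(G(u)+\frac{2rRK}{\sqrt N}\Big(\frac p{\alpha^2}\Big)^{1/(2K)}\right).
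\end{equation}
\end{thm}

Suppose $\|w^*\|\le R$, and take $u=w^*$ and $\alpha=1/8$. With probability at least $3/4$, two choices of $K$ give
\begin{align}
G(\hat w)&\le16e\,rRK/\sqrt N &&\text{for }K=\lceil\tfrac12\log(64p)\rceil\le N,\label{eq:largeN}\\
G(\hat w)&\le16\,rR\sqrt N\,(64p)^{1/(2N)} &&\text{for }K=N.\label{eq:smallN}
\end{align}
By \eqref{eq:largeN}, the error tends to zero as soon as $\log p=o(\sqrt N)$, whatever the slope and curvature of the risk.

\begin{rem}\label{rem:local}
The proof uses convexity and the variance bound only on $\calD$, and uses $w^*$ only through $G\ge0$ on $\calD$. It therefore covers risks that are convex only on $\calD$, with no exit time in the statement. It also covers variances that grow with $\|w\|$. If convexity is weakened to $\nabla^2F\succeq-\delta A$, as in \citet{CLT20}, one can run the estimator on $f+\frac12\delta\|A\|\|w\|^2$. This adds $\frac12\delta\|A\|R^2$ to $G(u)$ in \eqref{eq:main}.
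\end{rem}

\subsection{Interpretation: contraction of the missing information}

Say that $\mu$ is \emph{$J$ nats from a solution} if some distribution $\nu$ of small risk has $\KL(\nu\|\mu)\le J$. The uniform distribution is $O(p)$ nats from a solution. Run with the true gradient, \eqref{eq:sde} comes within $\epsilon$ of the regularized risk of $\nu$ in time $T=J/\epsilon$. Time is continuous, so there is no stepsize and the curvature plays no role.

This ideal run does not depend on the next batch, so the variance bound applies along its path. Its relative entropy with respect to the run driven by the batch is then at most $vT/(2\lambda)$ in expectation. Hence the law of the actual output is only $J\cdot v/(2\lambda\epsilon)$ nats from a solution. An individual run may overfit with overwhelming probability. Its law is nevertheless a better prior than $\mu$, and that is all the next stage needs. Once $J\ll1$, a single draw succeeds.

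\section{Convex Losses and Low Effective Dimension}\label{sec:convex}

\subsection{Generalization bound with convex losses}

If the individual losses are convex, a regularized empirical minimizer is close to its population counterpart. This does not yet make its risk small, because the risk may be arbitrarily steep. It does allow a much faster scheme, whose cost depends on the following quantity.

\begin{defn}\label{defn:dim}
Let $A$ be positive semidefinite with eigenvalues $\lambda_1\ge\dots\ge\lambda_p$. Its effective dimension is
\[
d(A)=\max\{k:\lambda_k\ge k\,r/R\},
\]
with $d(A)=0$ if there is no such $k$. We also write $\Lambda(d)=\log_2\log_2\max\{d,4\}$.
\end{defn}

We have $d(A)\le\min\{p,\|A\|R/r\}$. The effective dimension remains bounded if a bounded number of eigenvalues are made arbitrarily large.

\begin{thm}\label{thm:convex}
Under Assumption \ref{aspt:main}, suppose that every $f(\cdot,\zeta)$ is convex, $\|w^*\|\le R$ and $0<\epsilon\le rR$. Let $d=p$. Alternatively, if $F$ is twice differentiable and $\nabla^2F\preceq A$ for a known matrix $A$, let $d=d(A)$. Then there is a learner that uses at most
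\[
C\,r^2R^2/\epsilon^2+\Lambda(d)+2
\]
samples and satisfies $\Prob(G(\hat w)>\epsilon)\le1/4$.
\end{thm}

The learner solves a sequence of ridge problems on fresh data, each centered at the previous solution. After a warm-up of $O(S)$ samples, each further sample essentially squares the ridge weight, measured in units of $r^2/\epsilon$. When this weight exceeds $d$, the learner draws $\hat w$ from a Gibbs distribution built from one last sample.

\subsection{Non-sparse true parameter}

The comparator $u$ in Theorem \ref{thm:general} accommodates true parameters of very large norm. Suppose $\nabla^2F\preceq A$ and fix a threshold $\gamma>0$. Let $u$ be the component of $w^*$ along the eigenvectors of $A$ with eigenvalues above $\gamma$. \citet{CLT20} measure $w^*$ by
\[
\|w^*\|_{A,\gamma}^2=\gamma\|u\|^2+(w^*-u)^TA(w^*-u).
\]
If this quantity is at most $\epsilon$, then $G(u)\le\epsilon/2$ and $\|u\|^2\le\epsilon/\gamma$. By \eqref{eq:main}, error $O(\epsilon)$ is then reached with probability $3/4$ from
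\[
O\big((1+r^2/(\gamma\epsilon))\log^2(2p)\big)
\]
samples. This holds for general losses, and neither $\|A\|$ nor $\operatorname{tr}(A)$ appears.

\section{Overfitting that No Learner Can Avoid}\label{sec:lower}

Both lower bounds use one principle. We construct losses such that $N$ of them share a symmetry that the risk does not have. After a random rotation of the problem, the learner cannot tell the set of good parameters from its images under that symmetry.

\subsection{Non-convex losses}

\begin{thm}\label{thm:lowgeneral}
Let $N\ge1$ and $M\ge(2N)^C$ be integers, and let $p\ge(2N)^CM^N$. For every learner with $N$ samples, there is a problem satisfying Assumption \ref{aspt:main} with $\|w^*\|\le R$ on which
\[
\Prob\left(G(\hat w)>\frac{rR}{(2N)^C}\sqrt{\frac M{\log M}}\right)\ge\frac25 .
\]
\end{thm}

Take $M$ as large as allowed and compare with \eqref{eq:smallN}. For each fixed $N$, the smallest error that can be guaranteed with probability $3/4$ is
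\[
rR\;p^{\frac1{2N}+o(1)}\qquad(p\to\infty).
\]
So the rate of contraction in Theorem \ref{thm:general} cannot be improved in its exponent.

The hard problem places a hidden key at each node of an $M$-ary tree of depth $N$. A sample owns a few of the $M$ edge labels and discloses no keys at or below the edges that carry them. It discloses the keys of all other leaves. At the remaining internal nodes, it discloses the key only relative to the keys of the children that it owns. Recovering the key at the root takes $N+1$ different samples.

\subsection{Regression with a convex loss}

The second construction is a noiseless linear model with vector responses. The data are $\zeta=(X,Y)$ with $Y=Xw^*$, and the loss is the pseudo-Huber loss
\begin{equation}\label{eq:huber}
f(w,\zeta)=\sqrt{1+\|Xw-Y\|^2}.
\end{equation}

\begin{thm}\label{thm:lowconvex}
Let $A$ be positive semidefinite, $\Lambda=\Lambda(d(A))$, and $1\le N\le\Lambda-2\log_2\Lambda-4$. For every learner with $N$ samples, even one that knows $A$, there is a problem of the form \eqref{eq:huber}, up to scaling, that satisfies Assumption \ref{aspt:main}, $\nabla^2F\preceq A$ and $\|w^*\|\le R$, and on which
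\[
\Prob\big(G(\hat w)>rR\big)\ge1/2 .
\]
\end{thm}

\subsection{Sample size with given generalization error target}

Let $N_{\rm gen}(p)$ be the least $N$ for which some learner has $\Prob(G(\hat w)>\epsilon)\le1/4$ on all problems that satisfy Assumption \ref{aspt:main} and $\|w^*\|\le R$. Define $N_{\rm cvx}(p)$ in the same way for convex losses, and $N_{\rm cvx}(A)$ for convex losses with $\nabla^2F\preceq A$.

\begin{cor}\label{cor:main}
Let $0<\epsilon\le rR$, $S=r^2R^2/\epsilon^2$ and $p\ge16$.
\begin{enumerate}[1)]
\item $c\,(S+\log p/\log\log p)\le N_{\rm gen}(p)\le CS\log^2p$.
\item $c\,(S+\Lambda(p))\le N_{\rm cvx}(p)\le C(S+\Lambda(p))$. For fixed $S$, the ratio $N_{\rm cvx}(p)/\Lambda(p)$ tends to $1$ as $p\to\infty$.
\item If $\|A\|R^2\ge4\epsilon$, then $c\,(S+\Lambda(d(A)))\le N_{\rm cvx}(A)\le C(S+\Lambda(d(A)))$.
\item For fixed $r,R,\epsilon$ and any sequence of matrices $A_p$, the sample size $N_{\rm cvx}(A_p)$ is bounded if and only if $d(A_p)$ is bounded.
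\end{enumerate}
\end{cor}

Low effective dimension was introduced as a sufficient condition for dimension independence. Part 4) identifies, for convex losses, the version of it that is also necessary.

\section{Conclusions and Future Works}

A convex risk with bounded gradient variance can be learned from a number of samples that is poly-logarithmic in the dimension, with no control of its slope or curvature. Full dimension independence is impossible under this assumption. Convexity of the individual losses, which plays no role in the usual analysis of SGD, lowers the cost of the dimension exponentially, to $\log\log p$.

Two questions remain open. First, for general losses our bounds on the sample size do not match. In particular, we do not know whether the logarithmic factor must multiply $S$ or can be added to it. Second, Theorem \ref{thm:general} is a statistical result. Its estimator uses exact tilted means of the measures $\mu_k$, and we do not know whether a polynomial time method can attain a comparable sample size.

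\appendix

\section{Proof of the Main Result in Section \ref{sec:general}}

Write $F_\lambda(w)=F(w)+\frac\lambda2\|w\|^2$.

\begin{lem}\label{lem:stage}
Let $\mu,\nu$ be probability measures on $\calD$, let $\bar\nu$ be the mean of $\nu$, and let $\nu'=\calU_T(\mu,\nabla F)$. Then
\begin{equation}\label{eq:descent}
\int F_\lambda\,d\nu'\le F(\bar\nu)+\frac\lambda2\int\|w\|^2d\nu+\frac{\KL(\nu\|\mu)}T .
\end{equation}
Moreover, for every continuous vector field $g$ on $\calD$,
\begin{equation}\label{eq:info}
\KL\big(\nu'\,\|\,\calU_T(\mu,g)\big)\le\frac T{2\lambda}\int\|g-\nabla F\|^2d\nu' .
\end{equation}
\end{lem}

\begin{proof}
Let $(\theta_t,x_t)$ solve \eqref{eq:sde} with the field $\nabla F$. Since $\mu$ has compact support, $\psi$ is smooth and $\nabla_\theta\psi$ is bounded. For the tilted measure in \eqref{eq:psi}, the expectation of $\|w\|^2$ is $-\frac2\lambda\partial_t\psi$, and the trace of the covariance is $\Delta_\theta\psi$. Therefore
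\[
\partial_t\psi+\tfrac\lambda2\Delta_\theta\psi=-\tfrac\lambda2\|m\|^2 .
\]
As $\psi(0,0)=0$, It\^o's formula gives
\[
\E\psi(T,\theta_T)=-\E\int_0^T\Big(\langle\nabla F(x_t),x_t\rangle+\frac\lambda2\|x_t\|^2\Big)dt .
\]
The Gibbs variational inequality $\log\int e^hd\mu\ge\int h\,d\nu-\KL(\nu\|\mu)$ gives
\[
\psi(T,\theta_T)\ge\langle\theta_T,\bar\nu\rangle-\frac{\lambda T}2\int\|w\|^2d\nu-\KL(\nu\|\mu).
\]
Take expectations and use $\E\theta_T=-\E\int_0^T\nabla F(x_t)dt$. We obtain
\[
\E\int_0^T\Big(\langle\nabla F(x_t),x_t-\bar\nu\rangle+\frac\lambda2\|x_t\|^2\Big)dt\le\frac{\lambda T}2\int\|w\|^2d\nu+\KL(\nu\|\mu).
\]
By convexity, $\langle\nabla F(x_t),x_t-\bar\nu\rangle\ge F(x_t)-F(\bar\nu)$. Dividing by $T$ proves \eqref{eq:descent}.

Let $P$ and $Q$ be the laws of $(\theta_t)_{t\le T}$ under the fields $\nabla F$ and $g$. Both drifts are bounded, so Girsanov's theorem gives
\[
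\KL(P\|Q)=\frac1{2\lambda}\E_P\int_0^T\|g(x_t)-\nabla F(x_t)\|^2dt=\frac T{2\lambda}\int\|g-\nabla F\|^2d\nu'.
\]
Under both laws, $x_\tau$ is the same function of the path and of $\tau$. The data processing inequality yields \eqref{eq:info}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:general}]
Let $\nu_0$ be uniform on the ball of radius $R$ around $u$, which lies in $\calD$. For $k\ge1$ let $\nu_k=\calU_{T_k}(\mu_{k-1},\nabla F)$. These measures are used only in the analysis. Put $J_k=\E\,\KL(\nu_k\|\mu_k)$, where the expectation is over the data.

\textbf{Step 1:} we bound $J_k$. Comparing volumes gives $J_0=p\log2\le p$. For $k\ge1$, the measure $\nu_k$ depends only on batches $1,\dots,k-1$, so it is independent of $g_k$. Also $\E\|g_k(w)-\nabla F(w)\|^2\le v$ for each fixed $w$. By \eqref{eq:info} and Fubini's theorem,
\[
J_k\le\frac{vT_k}{2\lambda}=pq^{-k}.
\]
In particular $J_K\le\alpha^2$, and $J_{k-1}/T_k\le qv/(2\lambda)$ for $k=1,\dots,K$.

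\textbf{Step 2:} we bound the risk of $\nu_K$. The mean of $\nu_0$ is $u$, and $\int\|w\|^2d\nu_0\le2R^2$. So \eqref{eq:descent} gives
\[
\int F_\lambda\,d\nu_1\le F(u)+\lambda R^2+J_0/T_1 .
\]
For $k\ge2$, apply \eqref{eq:descent} to each realization of $(\mu_{k-1},\nu_{k-1})$. Jensen's inequality gives $F(\bar\nu_{k-1})\le\int F\,d\nu_{k-1}$, and hence
\[
\E\int F_\lambda\,d\nu_k\le\E\int F_\lambda\,d\nu_{k-1}+J_{k-1}/T_k .
\]
Sum these inequalities. Using $F\le F_\lambda$, \eqref{eq:param} and $n\ge N/(2K)$, we get
\[
\E\int G\,d\nu_K-G(u)\le\lambda R^2+\frac{Kqv}{2\lambda}=R\sqrt{2Kqv}\le\frac{2rRK\sqrt q}{\sqrt N}.
\]

\textbf{Step 3:} we pass from $\nu_K$ to $\mu_K$. By the inequalities of Pinsker and Jensen, their expected total variation distance is at most $\sqrt{J_K/2}\le\alpha$. Since $G\ge0$, Markov's inequality gives
\[
\Prob(G(\hat w)>\epsilon)=\E\,\mu_K(G>\epsilon)\le\alpha+\frac1\epsilon\,\E\int G\,d\nu_K .\qedhere
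\]
\end{proof}

\section{Proof for Convex Losses in Section \ref{sec:convex}}

We use two standard facts. The first is the logarithmic Sobolev inequality \citep{BE85,BL00}. If $\hat\pi\propto e^{-V}$ with $V$ $\rho$-strongly convex, and $\pi/\hat\pi$ is positive and continuously differentiable, then
\begin{equation}\label{eq:lsi}
\KL(\pi\|\hat\pi)\le\frac1{2\rho}\int\|\nabla\log(\pi/\hat\pi)\|^2d\pi .
\end{equation}
The second concerns $\pi\propto e^{-\beta\Phi}$ with $\Phi$ strongly convex on $\reals^d$:
\begin{equation}\label{eq:gibbs}
\int\Phi\,d\pi\le\min\Phi+d/\beta .
\end{equation}
To see this, assume $\min\Phi=\Phi(0)=0$. By convexity, $\beta^d\int e^{-\beta\Phi}=\int e^{-\beta\Phi(x/\beta)}dx$ is nondecreasing in $\beta$. Differentiating its logarithm gives \eqref{eq:gibbs}.

\begin{proof}[Proof of Theorem \ref{thm:convex}]
Replacing $f(w,\zeta)$ by $f(Rw,\zeta)/(rR)$, we may assume $r=R=1$ and $\epsilon\le1$. Put $b=\epsilon/68$ and $\bar d=\max\{d,4\}$. Define
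\[
s_1=b^2,\qquad s_{k+1}=\max\{2s_k,s_k^2\},\qquad n_k=\lceil2/s_k\rceil,\qquad\kappa_k=2^{k+1}s_k/b .
\]
Let $K$ be the first index with $s_{K+1}\ge\bar d$, and note that $K\ge2$. Stage $k\le K$ uses $n_k$ fresh samples. While $s_k<2$, we have $n_k\le4/s_k$ and $s_k$ doubles, so these stages use at most $8/b^2$ samples in total. Afterwards $n_k=1$ and $s_k$ is squared, so at most $\lceil\Lambda(d)\rceil$ stages remain. Step 3 uses one more sample. This gives the stated sample size.

\textbf{Step 1:} localization. Let $w_0=0$, let $\widehat F_k$ be the empirical risk of stage $k$, and set
\[
w_k=\argmin_w\Big\{\widehat F_k(w)+\frac{\kappa_k}2\|w-w_{k-1}\|^2\Big\}.
\]
Let $\Delta_k$ be the minimum of $G(w)+\frac{\kappa_k}2\|w-w_{k-1}\|^2$, attained at $u_k$. The empirical objective is $\kappa_k$-strongly convex, and its gradient at $u_k$ equals $\nabla\widehat F_k(u_k)-\nabla F(u_k)$. The point $u_k$ is independent of stage $k$, so $\E\|w_k-u_k\|^2\le1/(n_k\kappa_k^2)$. Use $u_k$ as a candidate in the definition of $\Delta_{k+1}$. Since $G(u_k)\le\Delta_k$ and $s_{k+1}\le n_ks_k^2$,
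\[
\E\Delta_{k+1}\le\E\Delta_k+\frac{\kappa_{k+1}}{2n_k\kappa_k^2}\le\E\Delta_k+2^{-k-1}b .
\]
The candidate $w^*$ gives $\Delta_1\le\kappa_1/2=2b$. Hence $\E\Delta_{K+1}\le5b/2$.

\textbf{Step 2:} reduction to $d$ dimensions. Put $\kappa=\kappa_{K+1}\ge16\bar d/b$ and $\Phi(w)=G(w)+\frac\kappa2\|w-w_K\|^2$. If $d=p$, let $H=\reals^p$. Otherwise let $H$ be the affine space through $w_K$ spanned by the top $d$ eigenvectors of $A$. We claim that $\min_H\Phi\le3\Delta_{K+1}$.

This is clear for $d=p$. Otherwise let $u'$ be the projection of $u=u_{K+1}$ onto $H$. The vector $u'-u$ is orthogonal to the top $d$ eigenvectors and has norm at most $\|u-w_K\|$. Moreover $\nabla\Phi(u)=0$, and $\lambda_{d+1}<d+1\le\kappa$ by Definition \ref{defn:dim}. Therefore
\[
\Phi(u')\le\Phi(u)+\kappa\|u-w_K\|^2\le3\Delta_{K+1}.
\]

\textbf{Step 3:} the output. Take one fresh sample $\zeta$, put $\beta=\bar d/b$, and draw $\hat w$ from the density on $H$
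\[
\hat\pi(w)\propto\exp\Big(-\beta f(w,\zeta)-\frac{\beta\kappa}2\|w-w_K\|^2\Big).
\]
For $d=0$ this means $\hat w=w_K$. Compare $\hat\pi$ with $\pi\propto e^{-\beta\Phi}$ on $H$, which is independent of $\zeta$. By \eqref{eq:gibbs} and Steps 1 and 2, $\E\int G\,d\pi\le15b/2+b=\epsilon/8$. By \eqref{eq:lsi} with $\rho=\beta\kappa$,
\[
\E\,\KL(\pi\|\hat\pi)\le\frac\beta{2\kappa}\,\E\int\|\nabla f(w,\zeta)-\nabla F(w)\|^2\pi(dw)\le\frac1{32}.
\]
So the expected total variation distance is at most $1/8$. Markov's inequality under $\pi$ gives $\Prob(G(\hat w)>\epsilon)\le1/8+1/8$.
\end{proof}

\section{Proofs of the Lower Bounds in Section \ref{sec:lower}}

\subsection{Preliminaries}

\begin{lem}\label{lem:sym}
Fix a problem $f$ on $\reals^q$. Suppose that, with probability at least $\omega$ over $\zeta_1,\dots,\zeta_N$, there are orthogonal matrices $U_1,\dots,U_n$ such that
\begin{enumerate}[1)]
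\item $f(U_ew,\zeta_j)=f(w,\zeta_j)$ for all $w$, $e$ and $j$;
\item for each $w$, the inequality $G(U_ew)\le1$ holds for at most $n/2$ indices $e$.
\end{enumerate}
Then for every learner there is an orthogonal $O$ such that, on the problem $f(Ow,\zeta)$, its error exceeds $1$ with probability at least $\omega/2$.
\end{lem}

\begin{proof}
Draw $O$ from Haar measure, independently of the samples. The learner's error is $G(O\hat w)$. Condition on samples for which the matrices exist. Then $U_eO$ has the same law as $O$, and by 1) it produces the same observed functions. So $(U_eO,\hat w)$ has the same law as $(O,\hat w)$. The $n$ events $\{G(U_eO\hat w)\le1\}$ thus all have the probability of $\{G(O\hat w)\le1\}$, and by 2) this probability is at most $1/2$. Averaging over the samples and then fixing a worst $O$ proves the claim.
\end{proof}

A problem on $\reals^q$ can be placed in any $q$-dimensional subspace of $\reals^p$ by composing with the orthogonal projection. Lower bounds are preserved, because the learner's output can be projected too.

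\subsection{Non-convex losses}

\begin{proof}[Proof of Theorem \ref{thm:lowgeneral}]
We write $\poly$ for any quantity bounded by a universal power of $2N$. These powers do not depend on $M$ or on the constant $C$ of the theorem, which is chosen last. Put
\[
\Omega=6N+7,\qquad\beta_k=6(k+1),\qquad\tau=\frac1{100\,\Omega^3},\qquad b=\lceil5\tau^{-2}N\log M\rceil ,
\]
and let $n$ be a prime with $1/\tau<n\le2/\tau$. For $C$ large, we have $b/M\le1/(2\Omega)$, $(Nb)^2/M\le1/10$ and $2n\le M$.

\textbf{Step 1:} the building blocks. Index the coordinates of $u\in\reals^n$ by $\mathbb Z_n$. Let $u^{(c)}$ be the cyclic shift with $u^{(c)}_e=u_{e+c}$, and let $u^\star=(\Omega,0,\dots,0)$. For $a\in\reals$ and $0\le k\le N$, define
\begin{align*}
\Psi^\circ(u,a)&=\max\big\{0,\ a-1,\ -2\Omega(1+\min_cu_c),\ \|u\|-2\Omega\big\},\\
\Psi_k^\circ(u,a)&=\max\{\Psi^\circ(u,a),\ \beta_k-u_0\}.
\end{align*}
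Let $\Psi$ and $\Psi_k$ be their convolutions with the probability density proportional to $(1-\|z\|^2)_+^3$ on $\reals^{n+1}$. The gradient of this density has $L^1$ norm at most $n+7$. We record two properties.
\begin{enumerate}[(a)]
\item $\Psi$ and $\Psi_k$ are nonnegative, convex, $C^2$ and $2\Omega$-Lipschitz. Their Hessians have norm at most $\poly$, and their derivatives in $a$ lie in $[0,1]$. Also $\Psi_k\ge\Psi_k^\circ$ and $\Psi_k(u^\star,0)=0$.
\item $\Psi$ is invariant under shifts of $u$. We have $0\le\Psi_k-\Psi\le2\Omega$, and $\Psi_k=\Psi$ whenever $a\ge\beta_k+4$.
\end{enumerate}
The last two claims in (a) follow from Jensen's inequality and from the vanishing of $\Psi_k^\circ$ within distance $1$ of $(u^\star,0)$. For (b), if $u_0\le-2$, then $\Psi^\circ\ge\Omega|u_0|\ge\beta_k-u_0$. If $u_0>-2$, then $\beta_k-u_0<\beta_k+2$, which is at most $a-1$ when $a\ge\beta_k+3$. So $0\le\Psi_k^\circ-\Psi^\circ\le2\Omega$, and the difference vanishes for $a\ge\beta_k+3$. Convolution gives (b).

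\textbf{Step 2:} a convex function on a tree. The nodes are the words $s$ of length $|s|\le N$ in the labels $\{1,\dots,M\}$. The root is the empty word $o$, and the children of $s$ are the words $si$. The parameter $w$ has one block $w_s\in\reals^n$ per node, so its dimension is at most $2nM^N$. Write $u_s=M^{|s|/2}w_s$. The average of $\|u_s\|$ over any level is then at most $\|w\|$.

For a set $B$ of labels, define from the leaves upward
\[
\Phi_s^B=\Psi_{|s|}(u_s,a_s^B),\qquad a_s^B=\frac1M\sum_{i\notin B}\Phi_{si}^B,\qquad F_B(w)=\Phi_o^B ,
\]
with $a_s^B=0$ at the leaves. We omit the superscript when $B=\emptyset$. By (a), $F_\emptyset$ is convex and nonnegative. It vanishes at the point $w^*$ with all $u_s=u^\star$, whose norm is $R_0=\Omega\sqrt{N+1}$. Property (a) also gives
\begin{equation}\label{eq:growth}
\Psi_k(u,a)\le a+2\Omega\|u-u^\star\|\qquad(a\ge0).
\end{equation}
So the averages of $\Phi_s$ and $a_s$ over any level are at most $\poly\cdot(1+\|w\|)$.

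Now let $B=\{i_1,\dots,i_b\}$ consist of i.i.d.\ uniform labels. Call a node \emph{free} if none of its labels is in $B$. Induction from the leaves gives $0\le\Phi_s-\Phi_s^B\le a_s-a_s^B$ and
\[
a_s-a_s^B\le\frac1M\sum_{i\in B}\Phi_{si}+\frac1M\sum_{i=1}^M(a_{si}-a_{si}^B).
\]
The first term on the right has expectation at most $a_sb/M$. Hence the average of $\E(a_s-a_s^B)$ over any level is at most $\poly\cdot(1+\|w\|)\,b/M$.

Let $s$ be a node of length $k$ with prefixes $s_0=o,\dots,s_k=s$. By the chain rule, $\nabla_{w_s}F_B=M^{-k/2}\gamma_s^B$, where
\[
\gamma_s^B=1\{s\text{ free}\}\;\nabla_u\Psi_k(u_s,a_s^B)\prod_{l<k}\partial_a\Psi_l(u_{s_l},a_{s_l}^B).
\]
By (a), $\|\gamma_s^B\|\le2\Omega$ and
\[
\|\gamma_s^B-\gamma_s\|^2\le4\Omega\|\gamma_s^B-\gamma_s\|\le\poly\cdot\Big(1\{s\text{ not free}\}+\sum_{l\le k}(a_{s_l}-a_{s_l}^B)\Big).
\]
A given node fails to be free with probability at most $Nb/M$. Average over each level and sum over the levels. We find $\|\nabla F_B\|\le\poly$ and
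\begin{equation}\label{eq:prune}
\E|F_B(w)-F_\emptyset(w)|+\E\|\nabla F_B(w)-\nabla F_\emptyset(w)\|^2\le\poly\cdot(1+\|w\|)\,b/M .
\end{equation}

\textbf{Step 3:} a symmetric function that agrees with $F_B$ locally. Let $\zeta$ consist of the labels $i_1,\dots,i_b$ and independent uniform multipliers $m_1,\dots,m_b\in\mathbb Z_n\setminus\{0\}$. For an internal node $s$ and $c\in\mathbb Z_n$, define the score
\[
\sigma_{s,c}=\frac1b\sum_{l=1}^b\phi\big(u_{si_l}^{(m_lc)}\big),\qquad\phi(u)=\frac{u_0^2}{1+\|u\|^2}.
\]
Let $\chi:\reals\to[0,1]$ be smooth, equal to $0$ on $(-\infty,2\tau]$ and to $1$ on $[4\tau,\infty)$, with $|\chi'|\le1/\tau$. At a free leaf put $\widehat\Phi_s=\Psi_N(u_s,0)$. At a free node of length $k<N$ put
\begin{equation}\label{eq:hat}
\widehat\Phi_s=\Psi(u_s,\hat a_s)+\sum_{c\in\mathbb Z_n}\chi(\sigma_{s,c})\,(\Psi_k-\Psi)(u_s^{(c)},\hat a_s),\qquad\hat a_s=\frac1M\sum_{i\notin B}\widehat\Phi_{si}.
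\end{equation}
Let $\widehat F_\zeta=\widehat\Phi_o$. By (b) and \eqref{eq:growth}, $0\le\widehat F_\zeta(w)\le\poly\cdot(1+\|w\|)$. Each $\widehat\Phi_s$ is $\poly$-Lipschitz in its arguments $u_s$, $\hat a_s$, $(u_{si})_{i\in B}$, with respect to the largest block norm. Therefore $\|\nabla\widehat F_\zeta\|\le\poly^{N+1}M^{N/2}\le M^{3N}$ for $C$ large.

Fix $w$. Call $\zeta$ \emph{typical} if $|\sigma_{s,c}-\E\sigma_{s,c}|<\tau$ for all internal $s$ and all $c$. By Hoeffding's inequality, this fails with probability at most $2nM^Ne^{-2b\tau^2}\le M^{-8N}$. We claim that, for typical $\zeta$, we have $\widehat\Phi_s=\Phi_s^B$ in a neighborhood of $w$ at every free node $s$.

The claim holds at the leaves. Let $|s|=k<N$ and assume it for the free children of $s$, so that $\hat a_s=a_s^B$ near $w$. If $a_s^B>\beta_k+4$ at $w$, then by (b) both functions equal $\Psi(u_s,a_s^B)$ near $w$.

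Otherwise $a_s^B\le\beta_{k+1}-2$. Let $\varphi M$ be the number of $i\notin B$ with $\Phi_{si}^B\le\beta_{k+1}-1$. Then $a_s^B\ge(1-\varphi-b/M)(\beta_{k+1}-1)$, which forces $\varphi\ge1/\Omega-b/M\ge1/(2\Omega)$. Since $\Psi_{k+1}\ge\Psi_{k+1}^\circ$, each of these children has $(u_{si})_0\ge1$ and $\|u_{si}\|\le3\Omega$. Consequently
\[
\E\sigma_{s,0}=\frac1M\sum_{i=1}^M\phi(u_{si})\ge\frac1{2\Omega}\cdot\frac1{10\,\Omega^2}=5\tau .
\]
For $c\ne0$, the residue $m_lc$ is uniform on $\mathbb Z_n\setminus\{0\}$. Since $\sum_e\phi(u^{(e)})\le1$, we get $\E\sigma_{s,c}\le1/(n-1)\le\tau$. By typicality, $\sigma_{s,0}>4\tau$ and $\sigma_{s,c}<2\tau$ for $c\ne0$. These strict inequalities persist near $w$, where \eqref{eq:hat} therefore reduces to $\Psi_k(u_s,a_s^B)$. This proves the claim.

\textbf{Step 4:} the learning problem. Let $\Theta$ be the convolution of $(x,y)\mapsto\max\{x,y\}$ with a smooth symmetric density on the unit disc. It is convex, nondecreasing in each argument, and has bounded first and second derivatives. It is at least $\max\{x,y\}$, with equality when $|x-y|\ge2$. Put
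\[
P(w)=\|w\|^2-R_0^2-2,\qquad F=\Theta(F_\emptyset,P),\qquad\tilde f_\zeta=\Theta(\widehat F_\zeta,P).
\]
Then $F$ is convex, $F\ge F_\emptyset$ and $F(w^*)=0$.

Outside a ball of radius $\poly$, the linear growth bounds give $\tilde f_\zeta=F=P$. Inside that ball, for typical $\zeta$, Step 3 gives
\[
\|\nabla\tilde f_\zeta-\nabla F\|\le\|\nabla F_B-\nabla F_\emptyset\|+\poly\cdot|F_B-F_\emptyset|,\qquad|F_B-F_\emptyset|\le\poly .
\]
For other $\zeta$, the gradient error is at most $M^{3N}+\poly$. Together with \eqref{eq:prune}, this yields
\[
\eta:=\sup_w\E\|\nabla\tilde f_\zeta(w)-\nabla F(w)\|^2\le\poly\cdot\frac{\log M}M .
\]

To remove the bias, put $\rho=1/(10N)$. With probability $1-\rho$, let the sample loss be $\tilde f_\zeta$. With probability $\rho$, let it be the fixed function $F+\frac{1-\rho}\rho(F-\E\tilde f_\zeta)$. The mean loss is exactly $F$, and the gradient variance is at most $\eta+\eta/\rho$. There are finitely many possible losses, all continuously differentiable. So Assumption \ref{aspt:main} holds with a variance bound $r_0^2=\poly\cdot(\log M)/M$.

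\textbf{Step 5:} the shared symmetries. With probability at least $4/5$, none of the $N$ samples is the fixed function and all $Nb$ labels are distinct. Assume this event. Each drawn label $i$ then has one owner among the samples and one multiplier $m(i)$. If the labels of a node $s$ were all drawn and have pairwise different owners, let $m(s)$ be the product of their multipliers, with $m(o)=1$. For every other node let $m(s)=0$. For $e\in\mathbb Z_n$, let $U_e$ shift each block $u_s$ by $e\,m(s)$. This is a permutation of coordinates, so it is orthogonal and preserves $P$.

Fix one sample, with label set $B$. A free leaf has $m(s)=0$, because its $N$ labels cannot have different owners among the other $N-1$ samples. So $\widehat\Phi_s$ is invariant at free leaves. If $s$ is free and internal and $i\in B$, then $m(si)=m(s)m(i)$. Hence $U_e$ turns $\sigma_{s,c}$ into $\sigma_{s,c+em(s)}$, and turns $u_s^{(c)}$ into $u_s^{(c+em(s))}$. If $\hat a_s$ is invariant, this preserves the first term of \eqref{eq:hat} and only reorders the sum. By induction from the leaves, $\widehat F_\zeta$ and $\tilde f_\zeta$ are invariant under every $U_e$.

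Finally, $G(U_ew)\le1$ implies $\Psi_0^\circ(u_o^{(e)},a)\le1$ for some $a$. This requires $(u_o)_e\ge1$ and $\|u_o\|\le3\Omega$, which can hold for at most $9\Omega^2\le n/2$ values of $e$. By Lemma \ref{lem:sym}, on some rotation of the problem the error exceeds $1$ with probability at least $2/5$. Replace each loss $f$ by $\frac{rR}{r_0R_0}f(R_0w/R)$. The parameters become $r$ and $R$, and the error threshold becomes
\[
\frac{rR}{r_0R_0}\ge\frac{rR}{(2N)^C}\sqrt{\frac M{\log M}}.\qedhere
\]
\end{proof}

\subsection{Regression with a convex loss}

\begin{proof}[Proof of Theorem \ref{thm:lowconvex}]
Rescale so that $r=R=1$, and write $d=d(A)$. Define
\[
\ell_0=4,\qquad\ell_{k+1}=2\sqrt N\,\ell_k^2,\qquad M=128N\ell_N^2=32\,(64N)^{2^N},\qquad\gamma=\frac1{8\ell_N}.
\]
Note that $\gamma^2=2N/M$ and $\gamma\le1/32$.

\textbf{Step 1:} the model. Index the coordinates by the sets $J\subset\{1,\dots,M\}$ with $|J|\le N$. Let $w^*$ be the unit vector of the coordinate $\emptyset$. For $j\in\{1,\dots,M\}$, define the matrix $X_j$ by
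\[
(X_jx)_J=1\{j\notin J\}\big(\ell_{|J|}x_J+\tfrac12x_{J\cup\{j\}}\big),
\]
where the second term is absent when $|J|=N$. A sample is $(X_j,X_jw^*)$ with $j$ uniform. Its loss is $h(X_jx)$, where $x=w-w^*$ and $h(v)=\sqrt{1+\|v\|^2}$. The risk has its minimum value $1$ at $w^*$.

Let $D$ be diagonal with entries $\ell_{|J|}$, and let $P_j$ project onto the coordinates that contain $j$. Then $X_j=D-P_jD+\frac12V_j$, where $\|V_jx\|=\|P_jx\|$ and $P_jV_j=0$. Since $\E P_j\preceq(N/M)I$,
\begin{equation}\label{eq:close}
\E\|X_jx-Dx\|^2\le\frac NM\Big(\|Dx\|^2+\frac14\|x\|^2\Big)\le\gamma^2\|Dx\|^2 .
\end{equation}

\textbf{Step 2:} variance and curvature. At $x=0$ all gradients vanish. For $x\ne0$, put $g=\nabla h(Dx)$ and $g_j=\nabla h(X_jx)$. The vector $\nabla h(v)$ is a coordinate projection of $(1,v)/\|(1,v)\|$. Hence $\|g\|\le1$ and $\|g_j-g\|\le2\|X_jx-Dx\|/\|Dx\|$. The sample gradient is $X_j^Tg_j$, and
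\[
X_j^Tg_j-Dg=-P_jDg+\tfrac12V_j^Tg+X_j^T(g_j-g).
\]
By \eqref{eq:close}, the right side has $L^2$ norm at most $\gamma\ell_N+\frac12+(\ell_N+\frac12)2\gamma\le1$. As $Dg$ is deterministic, the gradient variance is at most $1$.

Since $\nabla^2h\preceq I$, we have $\nabla^2F\preceq(\ell_N+\frac12)^2I\preceq MI$. The number of coordinates is at most $(M+1)^N$. By the assumption on $N$,
\[
\log_2(M+1)^N\le N\big(6+2^N\log_2(64N)\big)\le9N^22^N\le2^\Lambda=\log_2d .
\]
So the model fits inside the span of the top $d$ eigenvectors of $A$, where all eigenvalues are at least $d\ge M$. Every rotation of the model within that span satisfies $\nabla^2F\preceq A$.

\textbf{Step 3:} the shared symmetry. Let $I$ be the set of observed indices, so $|I|\le N$. Define $y$ by
\[
y_J=1\{J\subset I\}\prod_{i=0}^{|J|-1}(-2\ell_i).
\]
We check that $X_jy=0$ for $j\in I$. Let $j\notin J$. If $J\subset I$, then $|J|<N$ and $y_{J\cup\{j\}}=-2\ell_{|J|}y_J$. If $J\not\subset I$, both terms of $(X_jy)_J$ vanish. Thus the reflection $U$ across $y^\perp$ preserves all observed losses.

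Let $t_k=\ell_k^{-1}\prod_{i<k}(2\ell_i)$. Then $t_0=1/4$ and $t_{k+1}/t_k=2\ell_k^2/\ell_{k+1}=N^{-1/2}$. Hence
\[
\|D^{-1}y\|^2\le\sum_{k=0}^N\binom Nkt_k^2=\frac{(1+1/N)^N}{16}\le\frac e{16}.
\]
Suppose $\langle w,y\rangle\le0$. As $\langle w^*,y\rangle=1$, we get $1\le|\langle x,y\rangle|\le\|Dx\|\sqrt e/4$. By \eqref{eq:close},
\[
G(w)\ge\E\|X_jx\|-1\ge(1-\gamma)\frac4{\sqrt e}-1>1 .
\]
So $w$ and $Uw$ cannot both have error at most $1$. Lemma \ref{lem:sym}, applied to the identity and $U$ with $\omega=1$, completes the proof.
\end{proof}

\subsection{Sample sizes}

\begin{proof}[Proof of Corollary \ref{cor:main}]
The upper bounds follow from \eqref{eq:largeN} and Theorem \ref{thm:convex}, using $S\ge1$.

The lower bound of order $S$ is classical. In one dimension, take $f(w,\zeta)=\frac\kappa2w^2-\zeta w$ with $\kappa=4\epsilon/R^2$ and $\zeta\sim\mathcal N(\pm\kappa R,r^2)$. The minimizer is $\pm R$, and an output without the correct sign has error at least $2\epsilon$. A successful learner therefore forces the two laws of the data to have total variation distance at least $1/2$. Their relative entropy is $32N/S$, so Pinsker's inequality gives $N\ge S/64$. When $\|A\|\ge\kappa$, this problem can be placed along the top eigenvector of $A$.

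For part 1), apply Theorem \ref{thm:lowgeneral} with $M$ equal to a sufficiently large universal power of $2N$. The error threshold then exceeds $rR\ge\epsilon$. The required dimension is $(2N)^{O(N)}$, which is at most $p$ when $N\le c\log p/\log\log p$.

Theorem \ref{thm:lowconvex} gives $N_{\rm cvx}(A)\ge\Lambda-2\log_2\Lambda-4$ with $\Lambda=\Lambda(d(A))$. Together with Theorem \ref{thm:convex}, this proves part 4). Combined with $N\ge S/64\ge1/64$, it proves part 3). The lower bounds in part 2) follow by taking $A=(pr/R)I$, for which $d(A)=p$.
\end{proof}

\end{document}
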